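# Mix-n-Match Is Universal: The Exact Depth of Ensemble and Compositional Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what can be built by ensembling and composing monotone calibration maps. A layer applies one increasing function to every class probability and renormalizes. For every number of classes $L\ge3$, we prove that five composed layers approximate every label-symmetric, order-preserving calibration map on tie-free predictions, and that four do not. With ensembles, the minimal depth is exactly four. The same two numbers hold for one-vs-all layers, which approximate every calibration function under every distribution. We also characterize the uniform closure of the accuracy-preserving family when ties are allowed. Finally, we give a five-layer calibrator that never changes the ranking of the classes and converges to the best symmetric order-preserving map. Under a Lipschitz condition it attains the minimax excess risk up to absolute constants, which is $O((\log n)^{-3})$ for $n$ samples regardless of $L$.

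## 1. Introduction

Decisions based on a classifier often depend on its confidence as much as on its predicted label. Since deep networks tend to report unreliable confidences (Guo et al., 2017), their outputs are commonly corrected by a map fitted on held-out data. Standard choices are temperature scaling and one-vs-all isotonic regression (Zadrozny & Elkan, 2002).

Zhang, Kailkhura & Han (2020) asked for a calibrator that is at once (a) *accuracy-preserving*, (b) *data-efficient* and (c) *expressive*. Their *Mix-n-Match* framework starts from a shared increasing function followed by normalization, and enlarges this family by ensembles and compositions. They proved that accuracy is preserved and supported the other two properties by experiments. How much the two operations can express was left undetermined.

Later work has mostly sought expressivity outside the framework. Rahimi et al. (2020) represent all continuous order-preserving maps by sorting followed by a general multivariate function, and regard the Mix-n-Match maps as less expressive. Arad & Rosset (2025) and Zhao et al. (2026) improve the fitting of a single scalar function. Tomani et al. (2022) and Zhan & Shen (2026) add a network that lets this function depend on the input, and Bao et al. (2026) pass to cyclically monotone maps. Mattei & Loureiro (2026) prove that temperature scaling is the only accuracy-preserving linear scaler.

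We show that the two original operations already suffice, at a depth that does not grow with the number of classes (Table 1). The result resembles the superposition theorem of Kolmogorov (1957), and the universality of layer normalization placed between trainable linear maps (Ni et al., 2025). Neither applies here. Every scalar function must be increasing, there are no weight matrices, and the classes communicate only through one denominator per layer.

| Layers | Maps approximated | Composition only | With ensembles |
|---|---|---|---|
| Shared | all symmetric order-preserving maps, on tie-free inputs | **5** | **4** |
| One-vs-all | all maps of the simplex | **5** | **4** |

*Table 1. Minimal universal depth for every $L\ge3$. For $L=2$ all the maps produced are monotone, so no depth suffices.*

Our contributions are as follows:

1. We prove matching upper and lower bounds for all four entries of Table 1 (Theorem 3.1).
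2. We identify all continuous uniform limits of accuracy-preserving Mix-n-Match maps on the closed simplex (Theorem 3.2).
3. We construct a five-layer calibrator that meets the three desiderata, with a risk that is minimax optimal jointly in the sample size and the number of classes (Theorem 4.1).

## 2. Definitions and Targets

A classifier $f$ outputs a prediction $Z=f(X)$ in the probability simplex $\Delta\subset\mathbb R^L$, and $Y$ is the one-hot label. The canonical calibration function is $\pi(z)=\mathbb E[Y\mid Z=z]$, and $\mathrm{ECE}^2(f)=\mathbb E\|Z-\pi(Z)\|^2$. Norms are Euclidean, and $e_l$ is the $l$-th unit vector.

Let $\Delta^*$ be the set of *tie-free* predictions, those with $L$ distinct entries. Put
$$K=\{z\in\Delta:z_1\ge\dots\ge z_L\},\qquad K^\circ=\{z\in\Delta:z_1>\dots>z_L>0\}.$$
The set $K$ is a simplex with vertices $u_k=(e_1+\dots+e_k)/k$. Its barycentric coordinates are $\lambda_k(z)=k(z_k-z_{k+1})$, where $z_{L+1}=0$.

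### 2.1 Layers, Compositions and Ensembles

**Definition 2.1 (Layer).** For strictly increasing $g_1,\dots,g_L:[0,1]\to[0,\infty)$, a *one-vs-all layer* is the map
$$T_g(z)=\frac{(g_1(z_1),\dots,g_L(z_L))}{\sum_m g_m(z_m)}.$$
The layer is *shared* if $g_1=\dots=g_L$.

Shared layers are the accuracy-preserving maps of Zhang et al. (2020). They include temperature scaling and their multi-class isotonic regression.

**Definition 2.2 (Depth).** For either type of layer, $\mathcal C_d$ is the set of compositions of $d$ layers, called *chains*. The *Mix-n-Match maps of depth $d$* are defined by
$$\mathcal M_0=\{\mathrm{id}\},\qquad \mathcal M_{d+1}=\operatorname{conv}\{T_g\circ T:\ T_g\text{ a layer},\ T\in\mathcal M_d\}.$$

Thus $\mathcal M_d$ contains every finite expression in ensembles and compositions that has at most $d$ layers on each path from input to output.

### 2.2 The Ceiling on Expressivity

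**Definition 2.3 (Admissible map).** A map $F:\Delta\to\Delta$ is *admissible* if it commutes with permutations of the classes and $F(K)\subseteq K$.

This is the non-strict version of the order-invariant, order-preserving family of Rahimi et al. (2020). Every shared Mix-n-Match map is admissible. It also keeps strict inequalities between entries, and hence every top-$k$ accuracy. Admissibility imposes no monotonicity across inputs: any map from $K\cap\Delta^*$ to $K$ extends to an admissible map.

## 3. Designing Universal Calibration Maps

We first determine the depth at which the ceiling is reached (Sec. 3.1), then explain the construction (Sec. 3.2) and treat ties (Sec. 3.3).

### 3.1 The Exact Depth

For shared layers, a *target* is an admissible Borel map and $D=\Delta^*$. For one-vs-all layers, a target is any Borel map $\Delta\to\Delta$ and $D=\Delta$.

**Theorem 3.1 (Exact depth).** *Let $L\ge3$. The following hold for both types of layer.*

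*(a) For every probability measure $\mu$ on $D$, every target is an $L^2(\mu)$ limit of maps in $\mathcal C_5$. It is also an $L^2(\mu)$ limit of the depth-four maps*
$$T_g\circ\big((1-w)A+wB\big),\qquad A,B\in\mathcal C_3,\quad 0<w<1. \tag{1}$$

*(b) On every compact subset of $D$, every continuous target is a uniform limit of maps in $\mathcal M_4$.*

*(c) Suppose $\mu$ dominates a positive multiple of Lebesgue measure on some nonempty open subset of $\Delta$. Then there is a $C^\infty$ target at positive $L^2(\mu)$ distance from $\mathcal C_4\cup\mathcal M_3$. For shared layers, it can be chosen to keep all strict inequalities between entries.*

*Proof.* Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C. ∎

A single ensemble of two members therefore saves one layer, and ensembles of unlimited size at every level save no more. For one-vs-all layers we may take the target to be $\pi$ itself. Five rounds of classwise monotone correction and renormalization can thus approximate the canonical calibration function of any classifier.

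### 3.2 Building Expressivity from Normalization

Increasing functions alone cannot reorder values that come from different inputs. Normalization can, because each input has its own denominator. The five-layer construction uses this in three steps.

**Step 1 (Separate; layers 1–2):** quantize the simplex into small cells, and move the top $L-1$ entries of each cell into a short interval used by no other cell.

**Step 2 (Write; layer 3):** on the $i$-th interval, output any desired values multiplied by $M^i$. For large $M$ this function is increasing, and normalization removes the factor. Each cell is thereby sent to an arbitrary tie-free point of the facet $K\cap\{z_L=0\}$.

**Step 3 (Decode; layers 4–5):** recover the missing dimension by storing the ratio $p_1/p_2$ of the desired output at a coarse scale and all other ratios at a fine scale.

In (1), the second ensemble member supplies the last entry directly, so one decoding layer is enough.

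**Remark.** Temperature scaling alone is not universal at any depth. For fixed $z\in K^\circ$, call $p$ *convex* if $\log p_l$ is a convex function of $\log z_l$. This holds for $p=z$, and it is preserved by tempering and by mixing. It forces $\log(p_2/p_3)\le C(z)\log(p_1/p_2)$, so outputs with $p_1=p_2>p_3>0$ cannot be approached.

### 3.3 Predictions with Ties

The sorted predictions with at most two distinct values form the segments $[u_L,u_k]$, $k<L$. An admissible map sends each segment into itself. These segments carry the only further constraint.

**Theorem 3.2 (Uniform closure).** *Let $L\ge2$. A continuous map $F:\Delta\to\Delta$ is a uniform limit of shared maps in $\bigcup_d\mathcal M_d$ if and only if it is admissible and*
$$s\mapsto\lambda_k\big(F((1-s)u_L+su_k)\big)$$
*is nondecreasing on $[0,1]$ for every $k<L$.*

*Proof.* See Appendix D. ∎

## 4. Learning and Evaluating Calibration Maps

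### 4.1 Meeting the Three Desiderata

Assume $Z\in\Delta^*$ almost surely. Let $S\in K$ be the sorted prediction, let $\bar Y$ be the label reordered in the same way, and put $\bar\pi(s)=\mathbb E[\bar Y\mid S=s]$. For admissible $T$, the risk $R(T)=\mathbb E\|T(Z)-Y\|^2$ equals $\mathbb E\|T(S)-\bar\pi(S)\|^2$ plus a constant. The best admissible map is therefore $T^*=P_K\circ\bar\pi$ on sorted inputs, where $P_K$ is the Euclidean projection onto $K$. Write
$$\mathcal E(T)=R(T)-R(T^*).$$

If $\pi$ is admissible, then $\mathcal E(T)=\mathbb E\|T(Z)-\pi(Z)\|^2$ for every $T$. This equals $\mathrm{ECE}^2(T\circ f)$ when $T$ is injective, which shared chains are (Zhang et al., 2020, Appendix D).

Define
$$\rho(n,L)=\max_{2\le k\le L}k^{-3}n^{-2/(k+1)}.$$
It has order $L^{-3}n^{-2/(L+1)}$ for $L\le\log n$ and order $(\log n)^{-3}$ for larger $L$. Maximizing $k^{-3}n^{-1/k}$ over $k>0$ shows that $\rho(n,L)\le2(\log n)^{-3}$ in all cases.

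**Theorem 4.1 (Statistical properties).** *There are absolute constants $c,C>0$ such that the following holds for $L\ge3$ and $n\ge2$. A randomized estimator, given $n$ independent samples, outputs a shared chain $\hat T\in\mathcal C_5$ that is:*

*(a) accuracy-preserving: $\hat T$ keeps the ranking of the classes on every input;*

*(b) data-efficient: if $\bar\pi$ is $\Lambda$-Lipschitz on the support of $S$, then $\mathbb E\,\mathcal E(\hat T)\le C(1+\Lambda^2)\rho(n,L)$;*

*(c) expressive: $\mathbb E\,\mathcal E(\hat T)\to0$ as $n\to\infty$, for every tie-free distribution.*

*Conversely, for every estimator $\tilde T$, of any form, there is a tie-free distribution with admissible $\pi$ and $2$-Lipschitz $\bar\pi$ such that $\mathbb E\,\mathcal E(\tilde T)\ge c\rho(n,L)$.*

*Proof.* See Appendix E. ∎

**Remark.** Independence of $L$ comes from symmetry, which allows data to be pooled across classes. If $\pi$ is only order-preserving and Lipschitz, the error in estimating it stays above a constant whenever $L\ge n$ (Appendix E).

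### 4.2 Estimating the Canonical Error in Any Dimension

If $\pi$ is admissible, then $\mathrm{ECE}^2(f)=R(\mathrm{id})-R(T^*)$. Consider the empirical *calibration gain* of $\hat T$, that is, the average of $\|Z-Y\|^2-\|\hat T(Z)-Y\|^2$ over $n_e$ fresh samples. Each term lies in $[-2,2]$. Under the hypothesis of Theorem 4.1(b), the gain therefore estimates $\mathrm{ECE}^2(f)$ with expected absolute error at most
$$C(1+\Lambda^2)\rho(n,L)+2n_e^{-1/2}.$$
Using loss reduction in this way goes back to Zhang et al. (2020); see also Berta et al. (2026). The bound above adds a rate for the full canonical error that is uniform in $L$.

## 5. Conclusion

Ensembles and compositions of monotone calibration maps reach the limit set by symmetry and order preservation. They do so at depth exactly five without ensembles and exactly four with them, for every $L\ge3$. Within this family, preserving accuracy is compatible with universal consistency and minimax optimality.

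These results concern approximation and sample size. The scalar functions we construct can be steep and can have exponentially many knots in $L$. We do not claim that fitting one isotonic layer at a time finds them.

## Appendix A. Tools for the Constructions

**Weak layers.** A *weak layer* uses nonnegative, continuous, nondecreasing functions. We specify these on finitely many points and intervals, and extend them by linear interpolation and by constants.

Suppose an expression in weak layers has positive denominators on a compact set of inputs. Replace each $g(t)$ by $g(t)+\eta t$, as in Zhang et al. (2020). The output is jointly continuous in the input and in $\eta\in[0,1]$. It therefore converges uniformly on that set as $\eta\to0$, and so weak layers may be used in all approximation arguments.

**Shifted grids.** This device is taken from Kolmogorov (1957). Fix $\delta>0$ and an integer $H\ge2$. For $h=0,\dots,H-1$, delete from $[0,1]$ the open intervals
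$$\big(\delta(i+h/H),\ \delta(i+(h+1)/H)\big),\qquad i\in\mathbb Z.$$
What remains is a *grid* of disjoint closed intervals $I_1<\dots<I_b$, each shorter than $\delta$. Its *cells* are the nonempty sets $\Delta\cap\prod_l I_{j_l}$. They are compact and have diameter at most $\delta\sqrt L$. A number is deleted for at most one $h$, so each $z\in\Delta$ lies in a cell for all but at most $L$ of the $H$ grids.

**Lemma A.1 (Generic values).** *For $y\in(0,\infty)^b$ and a nonconstant, nonincreasing tuple $j\in[b]^\ell$, put $x^j_l=y_{j_l}/\sum_m y_{j_m}$. For almost every $y$, we have $x^j_l\ne x^{j'}_{l'}$ for all $j\ne j'$ and all $l,l'$.*

*Proof.* The two denominators are distinct linear forms with the same coefficient sum, so they are not proportional. Neither is a multiple of a single variable. By unique factorization, the cross-multiplied equation is a nontrivial polynomial condition on $y$. ∎

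## Appendix B. Proof of Theorem 3.1(a,b): Universality

Call a cell *usable* if $j_1>\dots>j_L$ in the shared case; in the one-vs-all case all cells are usable. Call $x^1,\dots,x^N\in K^\circ$ a *prepared family* if its $NL$ entries are distinct and $x^i_{L-1}>1/L>x^i_L$ for all $i$. Let
$$Q=\{q\in K:q_1>\dots>q_{L-1}>q_L=0\}.$$

**Lemma B.1 (Layer 1).** *For every grid, some weak layer is constant on each usable cell, and its values on these cells form a prepared family.*

*Proof.* Choose $0<y_1<\dots<y_b<1$ with $1-y_{j+1}<(1-y_j)/L$, generic as in Lemma A.1. In the shared case, set $g=y_j$ on $I_j$. For a usable cell,
$$\sum_l(1-y_{j_l})\ge1-y_{j_L}>L(1-y_{j_{L-1}}).$$
So $y_{j_{L-1}}$ exceeds the mean of the $y_{j_l}$, while $y_{j_L}$ is below it.

In the one-vs-all case, choose $Lb$ such values and set $g_l=y_{(L-l)b+j}$ on $I_j$. Every cell then has its own strictly decreasing tuple of indices, and the same argument applies. ∎

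**Lemma B.2 (Layers 2–3).** *For a prepared family and any $q^1,\dots,q^N\in Q$, two weak shared layers send each $x^i$ to $q^i$.*

*Proof.* Order the family so that $x^1_L>\dots>x^N_L$. Apply $g(t)=\min(t,1/L)+\eta(t-1/L)_+$, and call the images $v^i\in K^\circ$. As $\eta\to0$, the top $L-1$ entries of $v^i$ tend to $s_i=1/(L-1+Lx^i_L)$, and $1/L<s_1<\dots<s_N$. For small $\eta>0$, the intervals $[v^i_{L-1},v^i_1]$ are therefore disjoint, increasing in $i$, and above $1/L$. Also $v^i_L<1/L$.

For the next layer, set $g=0$ on $[0,1/L]$ and $g(v^i_l)=M^iq^i_l$ for $l<L$. This is nondecreasing for large $M$, and the output is $q^i$. ∎

**Lemma B.3 (Layers 4–5).** *Let $p^1,\dots,p^N\in K^\circ$ have distinct ratios $p^i_1/p^i_2$. Then there are $q^i\in Q$ and two weak shared layers that send each $q^i$ to $p^i$.*

*Proof.* Put $r^i_l=p^i_l/p^i_2$, and order the points so that $1<r^1_1<\dots<r^N_1$. Fix $\alpha=1/(4L)$ and $0<s_1<\dots<s_N<1/4$. Define
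$$v^i_1=q^i_1=\tfrac12+s_i,\qquad v^i_l=\alpha+\eta r^i_l,\quad q^i_l=\frac{v^i_l}{v^i_L}-1\quad(l\ge3),$$
and choose the second entries so that $v^i$ and $q^i$ sum to one. At $\eta=0$,
$$q^i_2=\tfrac12-s_i\in(\tfrac14,\tfrac12),\qquad v^i_2=\tfrac12-s_i-(L-2)\alpha\in(2\alpha,\tfrac12).$$
For small $\eta\in(0,\alpha)$ these inclusions persist, $q^i_3<1/4$, and $q^i\in Q$.

For the first layer, set $g(t)=1+t$ on $[0,1/4]$ and $g(q^i_l)=v^i_l/v^i_L$ for $l=1,2$. At $\eta=0$, the arguments
$$\tfrac14<q^N_2<\dots<q^1_2<q^1_1<\dots<q^N_1$$
receive strictly increasing values, so the same holds for small $\eta$. Now $g(q^i_l)=v^i_l/v^i_L$ for every $l$, and the output is $v^i$.

For the second layer, set $g(t)=\min\{1,(t-\alpha)_+/\eta\}$ on $[0,1/2]$ and $g(v^i_1)=r^i_1$. This is nondecreasing, and $g(v^i_l)=r^i_l$ for every $l$. The output is $p^i$. ∎

**Lemma B.4 (One ensemble).** *Take a prepared family and any $p^1,\dots,p^N\in K^\circ$. There are maps $A',B'$, each a composition of two weak shared layers, a weight $w\in(0,1)$ and a weak shared layer $T_g$ such that*
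$$T_g\big((1-w)A'(x^i)+wB'(x^i)\big)=p^i\quad\text{for all } i.$$

*Proof.* Put $r^i_l=p^i_l/p^i_{L-1}$.

The first layer of $B'$ vanishes on $[0,1/L]$ and takes generic, positive, increasing values at the $N(L-1)$ entries above $1/L$. Since $L-1\ge2$, Lemma A.1 shows that the images $q^i\in Q$ have pairwise distinct nonzero entries.

Choose a piecewise linear $\psi$ with $\psi(q^i_1)=r^i_L$ that vanishes at all other entries, including $0$. For small $\gamma>0$, the function $1+t-\gamma\psi(t)$ is positive and increasing. Use it as the second layer. The output $\beta^i=B'(x^i)$ has last entry
$$\beta^i_L=1/(L+1-\gamma r^i_L),$$
which is a strictly increasing function of $r^i_L$.

Next define
$$v^i_l=\tfrac1{L-1}+\eta(r^i_l-1)\quad(l\le L-2),\qquad v^i_L=w\beta^i_L,$$
and choose $v^i_{L-1}$ so that $v^i$ sums to one. Fix $\eta>0$ so small that, at $w=0$, we have $v^i\in Q$ and $1/L<v^i_{L-1}<1/(L-1)$. For small $w>0$ these two inequalities persist, $v^i_L<1/L$, and $(v^i-w\beta^i)/(1-w)\in Q$. Lemma B.2 gives $A'$ sending $x^i$ to this last point. The ensemble then outputs $v^i$.

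Finally, set $g(v^i_L)=r^i_L<1$, and $g(t)=1+(t-\frac1{L-1})_+/\eta$ for $t\ge1/L$. This is well defined and nondecreasing, and $g(v^i_l)=r^i_l$ for every $l$. ∎

**Proposition B.5 (Cellwise approximation).** *Assign to each usable cell a value, lying in $K$ in the shared case and in $\Delta$ in the one-vs-all case. On the union of these cells, the assignment is a uniform limit of maps in $\mathcal C_5$, and also of maps of the form (1).*

*Proof.* In the shared case, perturb the values into $K^\circ$ so that the ratios $p_1/p_2$ are distinct. Lemmas B.1–B.3 give the chain, and Lemmas B.1 and B.4 give the form (1).

In the one-vs-all case, perturb the values to be positive with distinct ratios $p_1/p_2$. For large $M$, the normalizations of $(M^{-l}p_l)_l$ lie in $K^\circ$. Realize these values as before, and multiply the $l$-th function of the last layer by $M^l$. ∎

**Proof of (a).** In the shared case, symmetry lets us assume that $\mu$ is carried by $K\cap\Delta^*$. We may assume the target $F$ is continuous: approximate it in $L^2(\mu)$ by a continuous map and project onto the convex range $K$ or $\Delta$.

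One of the $H$ grids misses mass at most $L/H$. In the shared case, the mass of points having two entries within $\delta$ of each other tends to zero with $\delta$. All remaining points lie in usable cells. Assign to each such cell the value of $F$ at one of its points and apply Proposition B.5. Then let $\delta\to0$ and $H\to\infty$. ∎

**Proof of (b).** In the shared case, take $\delta$ below the smallest gap between entries on the compact set. Apply Proposition B.5 to each of the $H$ grids with accuracy $\varepsilon$, and average the resulting maps of the form (1). The average lies in $\mathcal M_4$. Its error is at most $\varepsilon+\omega_F(\delta\sqrt L)+\sqrt2L/H$, where $\omega_F$ is the modulus of continuity of $F$. ∎

## Appendix C. Proof of Theorem 3.1(c): Depth Lower Bounds

After renaming the classes and shrinking the open set, assume it is $U\subset K^\circ$.

**Reduction to finite sets.** For each of $\mathcal M_3$ and $\mathcal C_4$, we will find a finite set $W\subset U$, values $p(z)$ and $\varepsilon>0$ such that every $T$ in the class satisfies
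$$\max_{z\in W}\|T(z+\xi)-p(z)\|\ge\varepsilon \tag{2}$$
whenever $W+\xi\subset K^\circ$. In the shared case the values lie in $K$. The two sets can be placed in disjoint parts of $U$.

Given these sets, use smooth bump functions to interpolate convexly between the constant $p(z)$ near each of their points $z$ and the identity elsewhere. In the shared case, extend by symmetry. This defines a smooth target $F$. Integrating the square of (2) over $\xi$ in a small ball bounds $\|T-F\|_{L^2(\mu)}$ below, uniformly in $T$. Replacing $F$ by $(1-\eta)F+\eta\,\mathrm{id}$ for small $\eta$ gives the last assertion of (c).

The arguments below are unchanged by translating $W$, so we write them for $\xi=0$. We repeatedly use the following property of a layer:
$$z'_l\ge z_l\ \text{ and }\ z'_m\le z_m\ \text{for all }m\ne l\quad\Longrightarrow\quad T_g(z')_l\ge T_g(z)_l. \tag{3}$$

### C.1 Three Layers with Arbitrary Ensembles

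**Lemma C.1 (Two-layer inequality).** *Let $z^l=a-\delta e_l\in\Delta$ for $l\in[L]$, where $a\in\mathbb R^L$ and $\delta>0$. Every $E\in\mathcal M_2$ satisfies*
$$\sum_l E(z^l)_l\le1.$$
*Consequently, for each $k$ there is $l\ne k$ with $E(z^l)_l\le E(z^k)_l$.*

*Proof.* By linearity, assume $E=T_g\circ V$ with $V\in\mathcal M_1$. By (3) and averaging, $V(z^l)_m\ge V(z^m)_m$ for all $l,m$. Put $b_m=g_m(V(z^m)_m)$. Then $E(z^l)_l\le b_l/\sum_m b_m$, and we sum over $l$. (If all $b_m$ vanish, so does every $E(z^l)_l$.) The consequence follows by comparison with $\sum_lE(z^k)_l=1$. ∎

Now let $T=T_g\circ E$ with $E\in\mathcal M_2$. Write $y(z)_l=g_l(E(z)_l)$ for the unnormalized output.

**One-vs-all layers.** Take $W=\{z^1,\dots,z^L\}$ as in the lemma, and $p(z^l)=e_l$. Choose $k$ minimizing $y(z^k)_k$. The lemma gives $l\ne k$ with
$$y(z^k)_k\le y(z^l)_l\le y(z^k)_l.$$
Hence $T(z^k)_k\le1/2$, and so $\sum_lT(z^l)_l\le L-1/2$. This linear inequality extends to $\mathcal M_3$ and proves (2).

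**Shared layers.** We build $W$ as a finite tree of points with tags in $[L]$. The root is any point of $U$; it is *active* and has tag $L$. An active point $z$ with tag $k$ has the children
$$z^l=z+\delta_z(e_k-e_l),\qquad l\ne k.$$
For $l<k$, the child $z^l$ is active and has tag $l$. For $l>k$, it is an inactive leaf with tag $L$. Choose the $\delta_z>0$ successively so small that all points are distinct and lie in $U$. Set $p(z)=u_{k(z)}$, where $k(z)$ is the tag.

Let $\varepsilon_0=1/(L^2+L+1)$ and $\kappa=L\varepsilon_0/(1-\varepsilon_0)=1/(L+1)$. Suppose that $\lambda_{k(z)}(T(z))\ge1-\varepsilon_0$ for every $z\in W$. At a point with tag $k$ we then have
$$T(z)_k\ge(1-\varepsilon_0)/L,\qquad T(z)_1-T(z)_k\le\varepsilon_0,\qquad T(z)_l\le\varepsilon_0\quad(l>k).$$
Therefore
$$y(z)_1\le(1+\kappa)\,y(z)_k,\qquad y(z)_l\le\kappa\,y(z)_k\quad(l>k). \tag{4}$$
Scale $g$ so that $g(1/L)=1$. Since $E(z)\in K$, we have $y(z)_L\le1\le y(z)_1$. By (4), at a point with tag $L$ all entries of $y(z)$ lie in $[(1+\kappa)^{-1},1+\kappa]$.

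Call an active point with tag $k$ *low* if $y(z)_1\le(1+\kappa)^{L+1-k}$. The root is low. Given a low point $z$, apply Lemma C.1 to $z^k=z$ and its children. It yields $l\ne k$ with $y(z^l)_l\le y(z)_l$.

If $l>k$, this gives $(1+\kappa)^{-1}\le\kappa(1+\kappa)^L$. That is false, because $\kappa(1+\kappa)^{L+1}\le e/(L+1)<1$. So $l<k$, and
$$y(z^l)_1\le(1+\kappa)\,y(z^l)_l\le(1+\kappa)\,y(z)_1\le(1+\kappa)^{L+1-l}.$$
Every low point thus has a low child, which is impossible in a finite tree.

We conclude that $\sum_{z\in W}\big(1-\lambda_{k(z)}(T(z))\big)\ge\varepsilon_0$, since all terms are nonnegative. This inequality is linear in $T$ and extends to $\mathcal M_3$. Its left side vanishes when $T=p$ on $W$, which proves (2).

### C.2 Four Layers without Ensembles

This argument covers one-vs-all layers and uses values in $K^\circ$, so it treats both cases. Let $x^{(d)}(z)$ be the output of the first $d$ layers of a chain.

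**Lemma C.2.** *If $x^{(1)}(z')_m\le x^{(1)}(z)_m$ for every $m\ne l$, then $x^{(3)}(z')_m\le x^{(3)}(z)_m$ for some $m\ne l$.*

*Proof.* By (3), entry $l$ of $x^{(2)}$ does not decrease from $z$ to $z'$. Hence some other entry $m$ of $x^{(2)}$ does not increase. If the denominator of the third layer does not decrease, this $m$ works. Otherwise entry $l$ of $x^{(3)}$ does not decrease, and again some other entry does not increase. ∎

**A forbidden path.** Fix $z^\circ\in U$ and an ordering $\sigma=(l_0,\dots,l_{L-1})$ of $[L]$, and put $k=l_0$. Let
$$a^0=0,\qquad a^t=a^{t-1}+\mathbf 1-e_k-Le_{l_t}\quad(1\le t<L).$$
Define $p^{\sigma,t}\in\Delta$ by $p^{\sigma,t}_m\propto z^\circ_m\exp(\tau a^t_m)$, with $\tau>0$ so small that all these points lie in $K^\circ$. The ratios $p_m/p_k$ have two properties:

1. From $t-1$ to $t$, they strictly increase for all $m\notin\{k,l_t\}$.
2. At $t=L-1$ they are strictly smaller than at $t=0$ for all $m\ne k$, because $a^{L-1}_m=-1$.

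Choose $\varepsilon>0$ so that positivity and both properties survive perturbations of size less than $\varepsilon$, for every $\sigma$.

Suppose that inputs $z^0,\dots,z^{L-1}$ satisfy
$$x^{(1)}(z^t)_m\le x^{(1)}(z^{t-1})_m\qquad\text{for all } 1\le t<L\text{ and } m\ne l_t. \tag{5}$$
We claim that the chain has error at least $\varepsilon$ at some $z^t$ against $p^{\sigma,t}$.

Suppose not, and let $y^t$ be the unnormalized output of the fourth layer at $z^t$. Lemma C.2 gives $m\ne l_t$ with $y^t_m\le y^{t-1}_m$. Either $m=k$ or property 1 applies, and in both cases $y^t_k\le y^{t-1}_k$. Hence $y^{L-1}_k\le y^0_k$. By property 2, $y^{L-1}_m<y^0_m$ for all $m\ne k$. The functions of the last layer are strictly increasing, so $x^{(3)}(z^{L-1})$ has a smaller sum than $x^{(3)}(z^0)$. Both sums equal one, a contradiction.

**Every first layer admits such a path.** For $\nu\in\mathbb Z^L$ with $\nu_1,\dots,\nu_{L-1}\in[M]$ and $\sum_l\nu_l=0$, put
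$$z(\nu,l)=z^\circ+\delta(2\nu+e_l-\mathbf 1/L),\qquad l\in[L].$$
These points are distinct by parity, and they lie in $U$ for small $\delta$. They form $W$. The first denominator at $z(\nu,l)$ is a quantity depending only on $\nu$, plus the increment
$$d(l,\nu_l)=g_l\big(z^\circ_l+\delta(2\nu_l+1-1/L)\big)-g_l\big(z^\circ_l+\delta(2\nu_l-1/L)\big).$$
There are at most $2LM$ pairs $(l,\nu_l)$.

We use the counting argument for "Property O" (Duffus et al., 2018). Give each $\nu$ an independent uniform ordering $\sigma_\nu$ of $[L]$. A linear order on the pairs *matches* $\nu$ if it lists $(l,\nu_l)$, $l\in[L]$, in the order $\sigma_\nu$. The probability that some linear order matches no $\nu$ is at most
$$(2LM)!\,(1-1/L!)^{M^{L-1}}.$$
This is below one for large $M$, because $L\ge3$. Fix orderings for which every linear order has a match. For $\sigma_\nu=(l_0,\dots,l_{L-1})$, set $p(z(\nu,l_t))=p^{\sigma_\nu,t}$.

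Given any chain, order the pairs by nondecreasing $d$ and take a matched $\nu$. Along $z^t=z(\nu,l_t)$, only entry $l_t$ increases at step $t$, and the first denominator does not decrease. Thus (5) holds, and (2) follows. ∎

## Appendix D. Proof of Theorem 3.2: Uniform Closure

**Necessity.** Along $[u_L,u_k]$ the large entry increases and the small entry decreases. A shared layer therefore acts monotonically on this segment. This property and admissibility pass to compositions, ensembles and limits.

**Reduction to finitely many points.** Replace $F$ by $(1-\eta)F+\eta\,\mathrm{id}$. We may then assume that $F$ keeps positive vectors positive, creates no ties, and is strictly increasing along each segment.

Fix a grid. Choose positive increasing values $y_j$, each within $\delta$ of every point of $I_j$ and generic as in Lemma A.1. The weak layer with $g=y_j$ on $I_j$ moves each point of a cell by at most $2L\delta$. Its images of such points in $K$ are finitely many positive points $x^1,\dots,x^N\ne u_L$, no two of which share an entry, and possibly $u_L$. Every admissible map fixes $u_L$.

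It suffices to find a continuous shared chain that sends each $x^i$ arbitrarily close to $F(x^i)$. Averaging over the $H$ grids then finishes the proof as in Theorem 3.1(b). The reduction to steering finitely many points is familiar from flow-based approximation (Li et al., 2023).

**Moving within a chamber.** Let $\Omega$ be the set of tuples $(z^1,\dots,z^N)$ of positive points of $K$ such that:

- each $z^i$ has exactly the ties of $x^i$;
- points on a common segment $[u_L,u_k]$ appear in the same strict order as the corresponding $x^i$.

The set $\Omega$ is convex and relatively open, and it contains both $(x^i)$ and $(F(x^i))$. The hyperplanes $z^i_l=z^j_m$, $i\ne j$, divide it into open chambers. One of these contains $(x^i)$.

Two tuples in the same chamber have their $NL$ entries in the same order. An increasing interpolating function maps one list of entries to the other. Its layer has all denominators equal to one, so it maps the first tuple to the second.

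**Crossing a wall.** Let two chambers meet along a wall of codimension one in $\Omega$, given by $z^i_l=z^j_m$. In $\Omega$, the condition $z^i=z^j$ can hold only when both points have the same ties and at least three distinct values. It then has codimension at least two. So the wall contains a tuple $P$ that lies on no other hyperplane and has $P^i\ne P^j$.

Distinct sorted probability vectors differ in some power sum. Choose an integer $r\ge2$ such that $s_i=\sum_k(P^i_k)^r$ differs from $s_j$. For small $|\eta|$, the function $g(t)=t+\eta t^r$ defines a layer, and
$$T_g(P^i)_l-T_g(P^j)_m=g(P^i_l)\Big(\frac1{1+\eta s_i}-\frac1{1+\eta s_j}\Big).$$
By choosing the sign of $\eta$, we can move $P$ into either chamber. By continuity, the same layer moves nearby tuples of the other chamber there too.

Since $\Omega$ is convex, any two chambers are joined by a sequence of walls. Every tuple off the hyperplanes is therefore reachable, and such tuples are dense in $\Omega$. ∎

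## Appendix E. Proof of Theorem 4.1: Statistical Properties

All implicit constants are absolute. Let $N(\varepsilon)$ be the number of balls of radius $\varepsilon$ needed to cover $K$.

**Lemma E.1 (Entropy of the sorted simplex).** *There are absolute constants $C_0,C_1$ such that:*

1. *$\log N(\varepsilon)\le C_0\varepsilon^{-2/3}$ for all $\varepsilon>0$;*
2. *$N(\varepsilon)\le(C_1L^{-3/2}/\varepsilon)^{L-1}$ for $\varepsilon\le L^{-3/2}$;*
3. *for $2\le k\le L$, the set $K$ contains at least $(6k^{3/2}\varepsilon)^{-(k-1)}$ points that are $\varepsilon$-separated.*

*Proof.* Since $\langle u_j,u_k\rangle=1/\max(j,k)$, the vectors $u_k-u_{k+1}$ are orthogonal, with squared norms $1/(k(k+1))$. The points of $K$ are
$$u_L+\sum_{k<L}t_k(u_k-u_{k+1}),\qquad0\le t_1\le\dots\le t_{L-1}\le1.$$
In particular $\operatorname{diam}K\le1$, so for claim 1 we may assume $\varepsilon<1$.

Fix an integer $J\ge0$. On the block $2^j\le k<2^{j+1}$, round $t_k$ down to $\{0,1/m_j,\dots,(m_j-1)/m_j\}$, where
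$$m_{J-d}=2^{J+d}\quad(0\le d\le J),\qquad m_{J+d}=\lceil2^{J-d/4}\rceil\quad(d\ge1).$$
The squared error is at most $\sum_j2^{-j}m_j^{-2}\lesssim2^{-3J}$.

Block $j$ has at most $\binom{2^j+m_j-1}{2^j}$ rounded sequences. We use $\log\binom{a+b}{a}\le a\log(e(1+b/a))$, whose right side increases in $a$. The logarithm of the total count is at most
$$\sum_{d\ge0}2^{J-d}\log\big(e(1+4^d)\big)+\sum_{d\ge1}2^{J-d/4}\log\big(e(1+2^{5d/4})\big)\lesssim2^J.$$
This proves claim 1.

For claim 2, first cover $K$ by $e^{C_0L}$ balls of radius $L^{-3/2}$. Within the affine hull of $K$, cover each of these by $(3L^{-3/2}/\varepsilon)^{L-1}$ balls of radius $\varepsilon$.

For claim 3, the face $\operatorname{conv}(u_1,\dots,u_k)$ has volume
$$\frac1{(k-1)!}\prod_{j<k}(j(j+1))^{-1/2}\ge k^{-2(k-1)}.$$
A ball of radius $\varepsilon$ in dimension $d=k-1$ has volume at most $(2\pi e/d)^{d/2}\varepsilon^d\le(6k^{-1/2}\varepsilon)^d$. The balls around a maximal separated set cover the face, which gives the bound. ∎

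**Choice of resolution.** We choose $\varepsilon$ so that
$$\varepsilon^2+N(\varepsilon)/n\lesssim\rho(n,L). \tag{6}$$
If $n^{1/(L+1)}\ge2C_1$, take $\varepsilon=2C_1L^{-3/2}n^{-1/(L+1)}$. Then $N(\varepsilon)/n\le2^{1-L}n^{-2/(L+1)}$, and (6) holds.

Otherwise take $\varepsilon=(2C_0/\log n)^{3/2}$, so that $N(\varepsilon)\le\sqrt n$. The left side of (6) is then $O((\log n)^{-3})$. The term $k=\min(L,1+\lceil\log n\rceil)$ shows that $\rho(n,L)\gtrsim(\log n)^{-3}$ in this case.

**The estimator.** Let $\gamma$ be the smallest gap between two entries of a prediction among the first $\lfloor n/2\rfloor$ samples. Set $\delta=\min(\gamma,\varepsilon/\sqrt L)$ and $H=nL$, and pick one of the $H$ grids uniformly. By exchangeability, a fresh $S$ has a gap below $\gamma$ with probability at most $2/n$. It therefore lies outside the usable cells with probability at most $3/n$.

Fix an $\varepsilon$-cover of $K$ of size $N(\varepsilon)$. Assign each usable cell to a center within $\varepsilon$ of one of its points. Assign each remaining point of $K$ to a center within $\varepsilon$ of it. This partitions $K$ into at most $N(\varepsilon)$ parts of diameter at most $4\varepsilon$.

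On each part, let $\hat\pi$ be the average of $\bar Y$ over those of the other $n'\ge n/2$ samples that fall in it, or $u_L$ if there are none. By Proposition B.5, some shared $\hat T\in\mathcal C_5$ is within $1/n$ of $P_K\hat\pi$ on all usable cells. For definiteness, take the first such chain in an enumeration of the piecewise linear chains with rational knots and values. Part (a) holds because $\hat T$ is a shared chain.

**Upper bounds.** We follow the standard analysis of partitioning estimates (Györfi et al., 2002, Ch. 4). Condition on the partition. Let $\Pi\bar\pi$ be the mean of $\bar\pi(S)$ on each part. A part $A$ of mass $p_A$ receives $n_A\sim\mathrm{Bin}(n',p_A)$ samples, and $\mathbb E[n_A^{-1};n_A>0]\le2/(n'p_A)$. Hence
$$\mathbb E\|\hat\pi(S)-\Pi\bar\pi(S)\|^2\le\sum_Ap_A\Big(\mathbb E[n_A^{-1};n_A>0]+2(1-p_A)^{n'}\Big)\le\frac{3N(\varepsilon)}{n'}.$$

Next fix $s$, and write $p=P_K\hat\pi(s)$ and $q=P_K\bar\pi(s)$. The projection inequality $\|\hat\pi-q\|^2\ge\|\hat\pi-p\|^2+\|p-q\|^2$ rearranges to
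$$\|p-\bar\pi\|^2-\|q-\bar\pi\|^2\le2\langle\hat\pi-\bar\pi,p-q\rangle-\|p-q\|^2\le\|\hat\pi-\bar\pi\|^2.$$
Replacing $P_K\hat\pi$ by $\hat T$ changes the expected risk by $O(1/n)$. Therefore
$$\mathbb E\,\mathcal E(\hat T)\lesssim N(\varepsilon)/n+\mathbb E\|\Pi\bar\pi(S)-\bar\pi(S)\|^2.$$

In the Lipschitz case the last term is at most $16\Lambda^2\varepsilon^2$, and (6) gives (b). In general, for every continuous $h$ on $K$,
$$\|\Pi\bar\pi-\bar\pi\|_{L^2}\le\|\bar\pi-h\|_{L^2}+\omega_h(4\varepsilon),$$
uniformly over the partitions. Continuous maps are dense in $L^2$, and both $\varepsilon$ and $N(\varepsilon)/n$ tend to zero by (6). This gives (c).

**Lower bound.** We use Assouad's method (Tsybakov, 2009, Ch. 2). Fix $2\le k\le L$, and put $\varepsilon=k^{-3/2}n^{-1/(k+1)}/6$ and $\tau=\varepsilon/6$. Lemma E.1 gives $N\ge n^{(k-1)/(k+1)}$ points $s^i\in K$ that are $\varepsilon$-separated. For a fixed $z^\circ\in K^\circ$, let
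$$z^i=\tfrac12s^i+\tfrac14u_2+\tfrac14z^\circ.$$
These points lie in $K^\circ$, are $\varepsilon/2$-separated, and satisfy $z^i_1\ge z^i_2\ge1/8$.

Let $Z$ be a uniformly permuted, uniformly chosen $z^i$. For $\theta\in\{0,1\}^N$, put
$$\pi_\theta(z^i)=z^i+\theta_i\tau(u_1-z^i)\in K,$$
and extend by symmetry. This calibration function is admissible. It is $2$-Lipschitz on $\{z^i\}$ because $2\sqrt2\,\tau\le\varepsilon/2$.

Switching $\theta_i$ from $0$ to $1$ moves $\pi_\theta(z^i)$ by at least $\tau/8$. The $\chi^2$ divergence of the new label law from the old one is $\tau^2(1/z^i_1-1)\le7\tau^2$. The two sample laws thus have Kullback–Leibler divergence at most $7n\tau^2/N\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The squared error of any estimator at each permutation of $z^i$, averaged over the two values of $\theta_i$, is therefore at least $(\tau/8)^2/8$. Averaging over $i$ and $\theta$ gives
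$$\max_\theta\mathbb E_\theta\,\mathcal E(\tilde T)\ge\tau^2/512\gtrsim k^{-3}n^{-2/(k+1)}.$$
Maximizing over $k$ completes the proof. ∎

**Remark (Without symmetry).** Let $L\ge n$, and let $Z$ be uniform on the $L$ cyclic shifts of $u_1/2+u_2/4+z^\circ/4$. Give each shift its own bit, which moves $\pi$ a fraction $\tau=1/4$ of the way toward the unit vector of its top class. The shifts are a constant distance apart, so $\pi$ is order-preserving and $O(1)$-Lipschitz on the support. Since $7n\tau^2/L\le1/2$, the same argument gives $\mathbb E\|\tilde T(Z)-\pi(Z)\|^2\ge\tau^2/512$ for some choice of the bits.
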